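# How negative can the mean-variance price of a defaultable claim be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bond with bounded coefficients, driven by a Brownian motion and finitely many default times, and ask how far below zero the mean-variance price of a nonnegative claim can fall. Under an instantaneous no-good-deal bound $k$ on $[0,T]$, the negative part of the variance-optimal density satisfies one moment inequality. Every law satisfying this inequality strictly occurs in a model with a single default. The lowest price of a claim with values in $[0,1]$ is then exactly $-\frac14(e^{k^2T/2}-1)$. If only the Sharpe ratio is bounded by $k$, this remains the leading term for large $k^2T$ and any fixed number of defaults. If in addition the defaults are ordered and the coefficients depend only on time and the default state, we find the exact bound, whose exponential rate is half as large. Finally, if the bond can jump, its volatility is bounded away from zero and martingale representation holds, negative prices occur for an open dense set of bounded drifts.

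**MSC Classification (2020):** 60G44, 60H10, 91G20, 91G40.

## Introduction

A claim on a firm whose debt is not traded must be hedged with other instruments, and the hedge is usually imperfect. The mean-variance approach selects the initial capital and the strategy that minimize the expected squared error. Schweizer [15] showed that this capital is the expectation of the claim under the variance-optimal martingale measure (VOM). For continuous prices, Delbaen and Schachermayer [7] proved that the VOM is an equivalent probability measure. With jumps it may be signed, so that a nonnegative claim can have a negative price, as Dybvig and Ingersoll [9] had observed in one period. Arai [1] treated jumps by assuming that the VOM is equivalent, and Černý and Kallsen [4] gave the general theory without this assumption. Goutte and Ngoupeyou [10] studied two defaultable firms A and B when only the bond of A is traded. They described the price by backward stochastic differential equations (BSDEs), split at the default times as in Kharroubi and Lim [13], but did not determine its sign.

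Much is now known about whether the VOM is signed. For exponential Lévy models the answer can be read from the characteristics; see Jeanblanc, Klöppel and Miyahara [12]. Černý [3] and Li, Liang and Pang [14] showed that the VOM is nonnegative exactly when the mean-variance and monotone mean-variance problems agree. Černý, Ruf and Schweizer [5] gave explicit criteria for independent returns. These results do not say how negative a price can be. The only general estimate we know combines the Cauchy–Schwarz inequality with the minimum-norm property of Hansen and Jagannathan [11]. If the instantaneous Sharpe ratio is at most $k$, it gives the lower bound $-\frac12(e^{k^2T/2}-1)$ for claims with values in $[0,1]$.

We look for the true bounds. Two simplifications appear separately in [10]: coefficients that depend only on time and the default indicators, and defaults that occur in a prescribed order. The answer turns out to depend on whether both are imposed.

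In the first case we impose both. The signed default intensity under the VOM is then at least $-k^2/4$, whatever the contagion, and we deduce the exact bound for $n$ firms. For two firms it is $-\frac{k^2T}{4}e^{k^2T/4}$.

In the second case the coefficients are random and the order is free. Under the no-good-deal condition of Cochrane and Saá-Requejo [6] and Björk and Slinko [2], the density $\bar Z$ of the VOM satisfies
$$
4\,\mathbb E[(\bar Z^-)^2]+\frac{(1+2\,\mathbb E[\bar Z^-])^2}{\mathbb P(\bar Z\ge0)}\le e^{k^2T}.
$$
This comes from the reflection argument behind Buzano's inequality for projections (see [8]). Our main result is that, apart from the case of equality, there is no other restriction on the law of $\bar Z^-$, even with one default. The difficulty is dynamic. Optimality and the no-good-deal bound must hold at every date, while only one jump is available. We solve this problem explicitly and obtain the exact lowest price. Two competing defaults with deterministic coefficients come arbitrarily close to it. Thus either simplification alone leaves the rate $k^2/2$, and the two together reduce it to $k^2/4$. We also show that, for a nondegenerate jump-diffusion bond, nonnegativity of the VOM fails for a generic drift.

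Section 1 presents the model and two verification lemmas. Section 2 treats ordered defaults in the Markov framework, and Section 3 treats the general framework. Two estimates are proved in the Appendix.

## 1. The model with default times

Fix $T>0$ and $k>0$. Let $(\Omega,\mathbb G=(\mathcal G_t)_{t\le T},\mathbb P)$ satisfy the usual conditions, with $\mathcal G_0$ trivial. It carries a $\mathbb G$-Brownian motion $W$ and positive stopping times $\tau^1,\dots,\tau^n$, no two of which coincide in $[0,T]$. We put $H^i_t=1_{\{\tau^i\le t\}}$ and assume that
$$M^i_t=H^i_t-\int_0^t\lambda^i_s\,ds$$
is a martingale, where $\lambda^i\ge0$ is bounded, predictable and zero after $\tau^i$. Relations between coefficients are understood $dt\otimes d\mathbb P$-almost everywhere, and $0/0=0$.

### 1.1 Dynamics of the traded bond

The bond $D$ and its cumulative return $R$, with $R_0=0$, follow
$$
\frac{dD_t}{D_{t-}}=dR_t=\mu_t\,dt+\sum_i\sigma^i_t\,dM^i_t+\sigma_t\,dW_t .
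$$
The coefficients are bounded and predictable, and $\sigma^i>-1$. We write $K=\sigma^2+\sum_i(\sigma^i)^2\lambda^i$.

A *kernel* is a family of predictable processes $(\rho,\rho^1,\dots,\rho^n)$ such that
$$
\mu+\rho\sigma+\sum_i\rho^i\sigma^i\lambda^i=0. \tag{1.1}
$$
Its *size* is $(\rho^2+\sum_i(\rho^i)^2\lambda^i)^{1/2}$.

**Assumption S(k)** (Sharpe ratio bound). There is a kernel of size at most $k$. Equivalently, $\mu^2\le k^2K$.

**Assumption G(k)** (no good deal). There is a kernel of size at most $k$ with $\rho^i\ge-1$ for every $i$.

We always assume S(k). For the corresponding kernel, let
$$
dL_t=L_{t-}\Big(\rho_t\,dW_t+\sum_i\rho^i_t\,dM^i_t\Big),\qquad L_0=1. \tag{1.2}
$$
Since $d\langle L\rangle_t\le k^2L_t^2\,dt$, Gronwall's lemma shows that $L$ is a square-integrable martingale with $\mathbb E[L_T^2]\le e^{k^2T}$. By (1.1), $LR$ is a local martingale. Under G(k) we have $L\ge0$.

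We call the model *arbitrage-free* if it has a bounded kernel with all $\rho^i>-1$. Such a kernel defines an equivalent martingale measure. All our extremal models have this property.

### 1.2 The price of a defaultable claim

A predictable strategy $\pi$ is *admissible* if $\mathbb E\int_0^T\pi_t^2K_t\,dt<\infty$. Its wealth $X^{v,\pi}=v+\int\pi\,dR$ then satisfies $\sup_t|X^{v,\pi}_t|\in L^2$.

A *martingale density* is a variable $Z\in L^2(\mathcal G_T)$ with $\mathbb E[Z]=1$ and $\mathbb E[ZX^{0,\pi}_T]=0$ for every admissible $\pi$. These variables form a closed affine set, which contains $L_T$ by Lemma 1.1 below. Its element $\bar Z$ of least norm is the density of the VOM.

The *mean-variance price* of $\psi\in L^2(\mathcal G_T)$ is the capital $v$ that minimizes $\inf_\pi\mathbb E[(X^{v,\pi}_T-\psi)^2]$. By [15] it equals
$$Y_0(\psi)=\mathbb E[\bar Z\psi].$$
The lowest price of a claim with values in $[0,1]$ is therefore $-\nu$, where
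$$\nu=\mathbb E[\bar Z^-]=\tfrac12\big(\mathbb E|\bar Z|-1\big).$$

### 1.3 Verification lemmas

The next two facts are standard; see [15], [4] and [10, Section 3]. We prove them in the form we need.

**Lemma 1.1.** *Let $Z$ be a square-integrable martingale such that $Z_0\ne0$ and $ZR$ is a local martingale. Then $Z_T/Z_0$ is a martingale density. If also $Z_T=X^{v,\pi}_T$ for some $v\in\mathbb R$ and some admissible $\pi$, then $\bar Z=Z_T/Z_0$.*

*Proof.* Integration by parts shows that $\int Z_-\,dR+[Z,R]$ is a local martingale. Hence so is $ZX^{0,\pi'}$ for bounded $\pi'$. This product is dominated by an integrable variable, so $\mathbb E[Z_TX^{0,\pi'}_T]=0$. Truncation extends the equality to all admissible $\pi'$. Finally, $X_T^{v,\pi}$ is orthogonal to the difference of any two martingale densities, which gives minimality. ∎

The first BSDE of [10] is
$$
\frac{d\Theta_t}{\Theta_{t-}}=\frac{b_t^2}{a_t}\,dt+\sum_i\theta^i_t\,dM^i_t+\beta_t\,dW_t,\qquad\Theta_T=1, \tag{1.3}
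$$
where
$$
a=\sigma^2+\sum_i(1+\theta^i)(\sigma^i)^2\lambda^i,\qquad b=\mu+\sigma\beta+\sum_i\theta^i\sigma^i\lambda^i .
$$

**Lemma 1.2.** *Let $\Theta$ solve (1.3) and lie between two positive constants. Put $\alpha=b/a$ and $X=\mathcal E(-\int\alpha\,dR)$. Then $X$ is an admissible wealth process that minimizes $\mathbb E[(X_T^{1,\pi})^2]$, and*
$$\mathbb E[\bar Z\mid\mathcal G_t]=\Theta_tX_t/\Theta_0 .$$
*This martingale has the form (1.2) with kernel*
$$
\bar\rho=\beta-\alpha\sigma,\qquad 1+\bar\rho^i=(1+\theta^i)(1-\alpha\sigma^i). \tag{1.4}
$$

*Proof.* The bounds on $\Theta$ keep $1+\theta^i$ between two positive constants wherever $\lambda^i>0$. So $a$ is comparable to $K$, and $X$ is well defined.

By Itô's formula, $Z=\Theta X$ has relative drift $b^2/a-\alpha b=0$ and coefficients (1.4). For these coefficients the left side of (1.1) is $b-\alpha a=0$. Thus $ZR$ is a local martingale, and $ZX=\Theta X^2$ has zero drift. Being nonnegative, the latter is a supermartingale. For every stopping time $S\le T$ we get
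$$\mathbb E[X_S^2]\le\Theta_0/\inf\Theta. \tag{1.5}$$
Lemma A.1 gives admissibility. Hence $Z$ is a square-integrable martingale and Lemma 1.1 applies. Optimality follows because $X_T$ is orthogonal to all $X^{0,\pi}_T$. ∎

## 2. Negative prices in the Markov framework with ordered defaults

We call the model *Markov* if its coefficients and intensities are Borel functions of $(t,H^1_{t-},\dots,H^n_{t-})$. The defaults are *ordered* if, after exactly $j$ defaults, only $\lambda^{j+1}$ can be nonzero.

Define $F_0=0$ and, for $j\ge1$,
$$F_j'=F_j+F_{j-1}+1,\qquad F_j(0)=0 .$$
Explicitly,
$$
F_n(u)=e^u\sum_{\substack{0\le j<n\\ n-j\text{ odd}}}\frac{u^j}{j!}-1_{\{n\text{ odd}\}}.
$$
In particular $F_1(u)=e^u-1$ and $F_2(u)=ue^u$. For $u\ge0$, induction shows that $F_n(u)$ is nondecreasing in $n$. Its limit is $\frac12(e^{2u}-1)$.

**Theorem 2.1.** *In a Markov model with $n$ ordered defaults satisfying S(k), the signed default intensity under the VOM is at least $-k^2/4$, and*
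$$\nu\le F_n(k^2T/4).$$
*The right side is the supremum of $\nu$ over the arbitrage-free models of this class.*

*Proof.* **First step: solution of the BSDE.** In the state with $j$ defaults, write $\lambda=\lambda^{j+1}$ and $\kappa=\sigma^{j+1}$. For $j=n$, put $\lambda=\kappa=0$ and $\Theta^{n+1}=1$. We look for $\Theta_t=\Theta^j(t)$ in state $j$, with $\beta=0$. With $r=\Theta^{j+1}/\Theta^j$, equation (1.3) becomes
$$
\dot\Theta^j=\Theta^j\Big[\frac{b^2}{a}-\lambda(r-1)\Big],\qquad \Theta^j(T)=1, \tag{2.1}
$$
where $a=\sigma^2+r\kappa^2\lambda$ and $b=\mu+(r-1)\kappa\lambda$. The right side is locally Lipschitz in $\Theta^j>0$, uniformly in time, because $a\ge K\min(1,r)$, $|\mu|\le k\sqrt K$ and $|\kappa|\lambda\le\sqrt{K\lambda}$.

Suppose that $e^{-k^2(T-t)}\le\Theta^{j+1}\le1$. Where $\Theta^j>1$, we have $r<1$ and so $\dot\Theta^j\ge0$. Where $\Theta^j<e^{-k^2(T-t)}$, we have $r>1$, and Cauchy–Schwarz gives
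$$b^2\le\big(k^2+(r-1)\lambda\big)\big(K+(r-1)\kappa^2\lambda\big)=\big(k^2+(r-1)\lambda\big)a .$$
There $\dot\Theta^j\le k^2\Theta^j$. Both situations are incompatible with $\Theta^j(T)=1$. By backward induction on $j$, the solutions exist on $[0,T]$ and satisfy the same two bounds.

**Second step: the upper bound.** By Lemma 1.2, the signed intensity of the next default is $\bar\lambda=\lambda(1+\bar\rho^{j+1})=r\lambda(1-\kappa b/a)$. It is nonnegative if $K=0$. Otherwise $a-\kappa b=K-\kappa\mu$ gives
$$
\bar\lambda=\frac{r\lambda\,(K-\kappa\mu)}{\sigma^2+r\kappa^2\lambda}. \tag{2.2}
$$
If $\bar\lambda<0$, then $\kappa\ne0$ and
$$
-\bar\lambda\le\frac{\kappa\mu-K}{\kappa^2}\le k\frac{\sqrt K}{|\kappa|}-\frac K{\kappa^2}\le\frac{k^2}4 .
$$
Lemma A.2 now gives $\nu\le F_n(k^2T/4)$.

**Third step: sharpness.** In every state take $\sigma=\varepsilon>0$ and $\mu=k\sqrt K$. For $j<n$ take $\kappa=1$ and $\lambda=k^2/4$. The kernel $(-\mu/\sigma,0,\dots,0)$ shows that the model is arbitrage-free. All the equations (2.1) are solved by $e^{-k^2(T-t)}$. Hence $r=1$ and
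$$
\bar\lambda=\frac{k^2}4\Big(1-\frac{k}{\sqrt{\varepsilon^2+k^2/4}}\Big)\longrightarrow-\frac{k^2}4\qquad(\varepsilon\to0).
$$
For small $\varepsilon$, the equality case of Lemma A.2 gives $\nu=F_n(-\bar\lambda T)$. ∎

**Remark 2.2.** For two firms, the worst claim in the third step is $1_{\{\tau^1\le T<\tau^2\}}$. This is protection against the first firm, sold by the second. Formula (2.2) also explains the explicit example of [10, Section 3.5]. Its condition is $\kappa\mu=K$, which says that the VOM gives no weight to default.

## 3. Negative prices in a general framework

We now allow all bounded predictable coefficients and any order of default.

### 3.1 Characterization of the negative part of the VOM

For a measure $\Lambda$ on $(0,\infty)$ with total mass $p<1$, put
$$
J(\Lambda)=4\int z^2\,\Lambda(dz)+\frac{\big(1+2\int z\,\Lambda(dz)\big)^2}{1-p}.
$$
The *negative law* of a model is the restriction to $(0,\infty)$ of the law of $-\bar Z$.

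**Theorem 3.1.**

1. *Under G(k), the negative law satisfies $J(\Lambda)\le e^{k^2T}$.*
2. *Conversely, let $\Lambda\ne0$ have mass less than one. Suppose that $J(\Lambda)<e^{k^2T}$, or that $J(\Lambda)=e^{k^2T}$ and $\Lambda$ is carried by one point. Then $\Lambda$ is the negative law of an arbitrage-free model satisfying G(k) with a single default time $\tau$. Its filtration is generated by $W$ and the default indicator, and $\{\bar Z<0\}=\{\tau\le T\}$.*

We prove the theorem in Section 3.2 and first draw its consequences. All the upper bounds use the variable $N=2\bar Z-L_T$. Minimality of $\bar Z$ gives $\mathbb E[\bar Z(L_T-\bar Z)]=0$, so
$$
\mathbb E[N]=1,\qquad \mathbb E[N^2]=\mathbb E[L_T^2]\le e^{k^2T}. \tag{3.1}
$$

**Corollary 3.2.** *Assume G(k) and put $h=(e^{k^2T}-1)^{1/2}$. Every claim $0\le\psi\le1$ with $\mathbb E[\psi]=p$ satisfies*
$$
Y_0(\psi)\ \ge\ \tfrac12\Big(p-h\sqrt{p(1-p)}\Big)\ \ge\ -\tfrac14\big(e^{k^2T/2}-1\big). \tag{3.2}
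$$
*The middle term is negative exactly when $0<p<1-e^{-k^2T}$. For each such $p$, it is the price of $1_{\{\tau\le T\}}$ in an arbitrage-free one-default model satisfying G(k) and $\mathbb P(\tau\le T)=p$. The second inequality is an equality at $p=\frac12(1-e^{-k^2T/2})$.*

*Proof.* Since $L_T\ge0$ and $\operatorname{Var}\psi\le p(1-p)$, (3.1) gives
$$2Y_0(\psi)\ge\mathbb E[N\psi]\ge p-h\sqrt{p(1-p)} .$$
Writing $2p=1-\cos\omega$ with $\omega\in[0,\pi]$ turns the middle term of (3.2) into $\frac14(1-\cos\omega-h\sin\omega)$. Its minimum is $\frac14(1-e^{k^2T/2})$, reached when $\cos\omega=e^{-k^2T/2}$.

For attainment, define $z>0$ by $2pz=h\sqrt{p(1-p)}-p$. Then
$$J(p\delta_z)=1+\frac{(p+2pz)^2}{p(1-p)}=e^{k^2T},$$
and Theorem 3.1 gives a model in which the price is $-pz$. ∎

For example, with $k=0.5$ and $T=5$, protection against a default of probability $0.01$ can have a price of about $-0.074$.

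**Corollary 3.3.** *For $n\ge1$, let $\nu_n^*$ be the supremum of $\nu$ over the models with $n$ default times satisfying S(k). Then*
$$
0\le\nu_n^*-\tfrac14\big(e^{k^2T/2}-1\big)\le\tfrac12F_n(k^2T/4).
$$
*Hence $\nu^*_n\sim\frac14e^{k^2T/2}$ as $k^2T\to\infty$ with $n$ fixed. In contrast, $\sup_n\nu_n^*=\frac12(e^{k^2T/2}-1)$.*

*Proof.* The lower bound follows from Corollary 3.2, with the other intensities set to zero. For the upper bound, $2\bar Z^-\le N^-+L_T^-$. By (3.1), $\mathbb E[N^-]\le\frac12(e^{k^2T/2}-1)$. Since $(1+\rho^i)^-\le(\rho^i)^2/4$, Lemma A.2 gives $\mathbb E[L_T^-]\le F_n(k^2T/4)$.

Finally, $\mathbb E|\bar Z|\le\|L_T\|_2\le e^{k^2T/2}$ for every $n$. Theorem 2.1 shows that this bound is approached as $n\to\infty$. ∎

### 3.2 Proof of Theorem 3.1

**First step: necessity.** Let $p=\mathbb P(\bar Z<0)$, which is less than one. On $\{\bar Z<0\}$ we have $N\le2\bar Z<0$. Therefore
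$$
\mathbb E[N^2;\bar Z<0]\ge4\,\mathbb E[(\bar Z^-)^2],\qquad \mathbb E[N;\bar Z\ge0]\ge1+2\nu .
$$
Cauchy–Schwarz on $\{\bar Z\ge0\}$ gives $J(\Lambda)\le\mathbb E[N^2]$, and (3.1) proves part 1.

In the case of equality, $L_T$ vanishes on $\{\bar Z<0\}$ and $N$ is constant elsewhere. We now build a market with these two properties.

**Second step: the parameters.** By the time change $t\mapsto k^2t$ we may take $k=1$. Write $p,m_1,m_2$ for the moments of $\Lambda$ of orders $0,1,2$, and put
$$
J=J(\Lambda)>1,\qquad t_0=T-\log J,\qquad c=\frac{1+2m_1}{1-p},\qquad q_0(g)=\frac{c\,(J-1)}{(c+g)(J+g)} .
$$
The measure $\Lambda(dz)/q_0(2z)$ is a probability, because
$$
c(J-1)-\int(c+2z)(J+2z)\,\Lambda(dz)=J\big[c(1-p)-2m_1\big]-c(1+2m_1)-4m_2=0 .
$$
Choose $g>0$ so that $g/2$ has this law. If $t_0>0$, take $g$ to be a function of $W_{t_0}$. If $t_0=0$, then $\Lambda$ is carried by one point and $g$ is constant.

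**Third step: the market.** For $t\in[t_0,T]$ and $x>0$, define
$$
\gamma=\frac c{c+g},\qquad \varphi_t=1-e^{t-T},\qquad y=\frac x{x+g},\qquad \eta(t,x)=\frac{1-\gamma y}{1-\gamma\varphi_t\,y^3}. \tag{3.3}
$$
Then $0<\eta<1$. Since $x\partial_xy=y(1-y)$, we also have $|x\partial_x\log\eta|\le3$. Consequently
$$
dx_t=x_t\big(-\eta_t\,dt+\sqrt{\eta_t}\,dW_t\big),\qquad x_{t_0}=J,\qquad\eta_t=\eta(t,x_t),
$$
has a positive strong solution: the equation for $\log x$ has bounded Lipschitz coefficients, uniformly in $g$.

Let $\tau$ be the first time at which $\int_{t_0}^t(1-\eta_s)\,ds$ reaches a unit exponential variable independent of $W$. Write $H$ and $M$ for its indicator and its compensated indicator. In the filtration generated by $W$ and $H$, the process $W$ remains a Brownian motion, and the intensity is $\lambda_t=(1-\eta_t)1_{\{t_0<t\le\tau\}}$.

On $[t_0,T]$ put
$$
\xi_t=x_t(1-H_t),\qquad L_t=e^{t-T}\xi_t,\qquad X_t=\xi_t+c(1-H_t)-gH_t. \tag{3.4}
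$$
Before $t_0$, put $L=1$ and $X=J+c$. We define the bond by $dR=dX/\pi$ with $\pi_t=2(x_t+c+g)$ on $(t_0,\tau]$, and keep it constant elsewhere. On $(t_0,\tau]$ its coefficients are
$$
\sigma^1=-\tfrac12,\qquad\sigma=\frac{x\sqrt\eta}{2(x+c+g)},\qquad\mu=-\sigma\sqrt\eta-\tfrac12\lambda .
$$
They are bounded. The pair $(\rho,\rho^1)=(\sqrt\eta,-1)$ is a kernel of size one on this interval, so G(1) holds. The pair $(\sqrt\eta+\lambda,\,-1+2\sigma)$ is also a kernel there, so the model is arbitrage-free.

From (3.4), $dL=L_-(\sqrt\eta\,dW-dM)$ on $(t_0,\tau]$. Thus $L$ is the square-integrable martingale (1.2), and $d\langle L\rangle_t=L_t^2\,dt$ on $[t_0,T]$. It follows that $L\xi=e^{T-t}L^2$ is a local martingale on $[t_0,T]$.

**Fourth step: the default probability.** Put
$$
Q_t=H_t+(1-H_t)\,\gamma\varphi_t\,\frac{\xi_t}{\xi_t+g}. \tag{3.5}
$$
Since $\frac12x^2y''-xy'=-(y-y^3)$, the drift of $Q$ before default is
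$$
-\gamma(1-\varphi)y-\eta\gamma\varphi(y-y^3)+(1-\eta)(1-\gamma\varphi y)=1-\gamma y-\eta(1-\gamma\varphi y^3). \tag{3.6}
$$
This vanishes by (3.3). So $Q$ is a bounded martingale on $[t_0,T]$ with $Q_T=H_T$, and
$$\mathbb P(\tau\le T\mid\mathcal G_{t_0})=Q_{t_0}=q_0(g).$$
By the choice of $g$,
$$
\mathbb P(\tau\le T,\ g/2\in dz)=\Lambda(dz). \tag{3.7}
$$
In particular $gH_T\in L^2$. Hence $\sup_t|X_t|\in L^2$, and Lemma A.1 shows that $X$ is an admissible wealth process.

**Fifth step: identification of the VOM.** Let $Z_t=\mathbb E[X_T\mid\mathcal G_t]$. On $[t_0,T]$ we have
$$
Z=L+c-(c+g)Q, \tag{3.8}
$$
and we claim that
$$
ZX=L\xi+2cL+c^2-(c^2-g^2)Q. \tag{3.9}
$$
After default both sides equal $g^2$. Before default, $X=\xi+c$ and $(c+g)Q\,(\xi+g)=c(\xi-L)$. Therefore
$$
ZX=(L+c)(\xi+c)-c(\xi-L)-(c-g)(c+g)Q,
$$
which is (3.9).

Every term on the right of (3.9) is a local martingale. Hence so is $\int Z_-\,dX+[Z,X]$. Integrating the bounded process $1/\pi$ against it shows that $ZR$ is a local martingale; recall that $R=0$ on $[0,t_0]$.

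By (3.7), $Z_0=1+c(1-p)-2m_1=2$. Lemma 1.1 now gives
$$
\bar Z=\tfrac12(L_T+c)\,1_{\{\tau>T\}}-\tfrac12\,g\,1_{\{\tau\le T\}}.
$$
Together with (3.7), this proves part 2. ∎

**Remark 3.4.** The constants in (3.2) do not improve if one requires $\rho^i>-1$ in G(k). Build the model with $k'<k$, mix its two kernels with a small weight on the second, and let $k'\to k$. We leave open whether laws with $J(\Lambda)=e^{k^2T}$ that are not carried by one point can be attained.

### 3.3 Negative prices for a generic drift

The extremal models are special, but negative prices occur arbitrarily close to any nondegenerate model with jumps.

**Theorem 3.5.** *Suppose that every local martingale is a stochastic integral with respect to $W,M^1,\dots,M^n$. Fix $\sigma,\sigma^i,\lambda^i$, with $|\sigma|$ bounded away from zero and $\sum_i(\sigma^i)^2\lambda^i$ not almost everywhere zero. Then the drifts $\mu$ for which $\nu>0$ form an open dense subset of the bounded predictable processes, for the essential supremum norm.*

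*Proof.* For every bounded $\mu$, the kernel $(-\mu/\sigma,0,\dots,0)$ defines an equivalent martingale measure with square-integrable density. Under this condition, the opportunity process
$$\Theta_t=\operatorname*{ess\,inf}_\pi\mathbb E\Big[\Big(1+\int_t^T\pi\,dR\Big)^2\,\Big|\,\mathcal G_t\Big]$$
is a semimartingale with values in $(0,1]$ and drift $\Theta_-b^2/a$ [4, Theorem 3.25]. By martingale representation it solves (1.3). Conditional Cauchy–Schwarz gives $\Theta\ge\exp(-T\|\mu/\sigma\|_\infty^2)$, so Lemma 1.2 applies.

**First step: openness.** Let $\mu_m\to\mu$. By (1.5) and Lemma A.1, the optimal strategies $\pi_m$ for the drifts $\mu_m$ are bounded in $L^2(dt\otimes d\mathbb P)$. For these strategies, and for the optimal strategy under $\mu$, exchanging $\mu_m$ and $\mu$ changes the terminal wealth by $o(1)$ in $L^2$. Hence $(\pi_m)$ is a minimizing sequence under $\mu$. By Pythagoras' theorem, the optimal terminal wealths converge in $L^2$. Since $\bar Z=X_T/\mathbb E[X_T]$, the map $\mu\mapsto\nu$ is continuous.

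**Second step: density.** Fix $\mu$, and let $\zeta$ be the first jump time of $R$. By assumption,
$$0<\mathbb P(\zeta\le T)=\mathbb E\int_0^{\zeta\wedge T}\sum_i\lambda^i_t1_{\{\sigma^i_t\ne0\}}\,dt .$$
So for some $i$ and some $d\in(0,T)$, the predictable set
$$\mathcal D=\{t\le\zeta\wedge(T-d),\ |\sigma^i_t|\ge d,\ \lambda^i_t>0\}$$
has positive measure. Put $\alpha'=2/\sigma^i$ on $\mathcal D$ and $\alpha'=\alpha$ elsewhere. The process $\delta=a(\alpha'-\alpha)/\sigma$ satisfies $\int_0^T\delta_t^2\,dt<\infty$ almost surely.

Fix $\varepsilon>0$ and define
$$
\frac{d\Gamma_t}{\Gamma_t}=\big[a(\alpha'^2-\alpha^2)-\delta\beta\big]_t\,dt+\delta_t\,dW_t,\qquad\Gamma_0=e^{-\varepsilon},
$$
up to the time $S=\inf\{t:\log\Gamma_t\notin(-2\varepsilon,0)\}\wedge(T-d)$. After $S$, let $\log\Gamma$ move linearly to $0$ at time $T$. Its slope $s$ lies in $[0,2\varepsilon/d]$.

Put $\mu'=\mu$ on $[0,S]$. On $(S,T]$ put $\mu'=\mu+b'-b$, where $b'=\pm\sqrt{b^2+as}$ has the sign of $b$, with the plus sign if $b=0$. Then
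$$\|\mu'-\mu\|_\infty\le(2\varepsilon\|a\|_\infty/d)^{1/2}.$$

The process $\Theta'=\Gamma\Theta$ lies between positive constants, ends at $1$, and has the same $\theta^i$ as $\Theta$. On $[0,S]$, its Brownian coefficient is $\beta+\delta$ and its relative drift is $a\alpha'^2=(b+\sigma\delta)^2/a$. On $(S,T]$, they are $\beta$ and $b^2/a+s=b'^2/a$. Thus $\Theta'$ solves (1.3) for the drift $\mu'$, and its ratio $b/a$ equals $\alpha'$ on $[0,S]$.

The set $\mathcal D\cap[0,S]$ has positive measure. Otherwise $\Gamma$ would be constant up to $S$, which forces $S=T-d$ and makes $\mathcal D$ null. So $\tau^i$ falls in this set with positive probability. It is then the first jump of $R$, and $1-\alpha'\sigma^i=-1$. The optimal wealth, and with it the density process of the new VOM, jumps from a positive to a negative value. Hence $\nu>0$ for $\mu'$. ∎

For instance, take $\mu>0$ and $\sigma^i<0$ constant. For all nearby drifts the minimal martingale measure is equivalent to $\mathbb P$, since its kernel has $\rho^i=-\mu\sigma^i/K>0$. The VOM is nevertheless signed for an open dense set of these drifts.

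### 3.4 Special case: an explicit solution with two competing defaults

The model of Section 3.2 is ordered, since it has one default, but it is not Markov in the sense of Section 2. We finish with the opposite situation.

**Proposition 3.6.** *Let $0<p<1-e^{-k^2T}$. There is a sequence of arbitrage-free Markov models with two default times $\tau^A,\tau^B$, all satisfying G(k), along which*
$$
\mathbb P(\tau^B\le T)\to p,\qquad Y_0\big(1_{\{\tau^B\le T\}}\big)\to\tfrac12\Big(p-h\sqrt{p(1-p)}\Big).
$$
*In particular, the supremum of $\nu$ over this class is $\frac14(e^{k^2T/2}-1)$.*

*Proof.* Take $k=1$ and $\Lambda=p\delta_z$ as in Corollary 3.2. We keep the constants $c$, $g=2z$ and $\gamma$ of Section 3.2. Here $t_0=0$ and $q_0(g)=p$.

Fix $m>e^T$, and put $y_m=m/(m+g)$ and
$$
\eta=\frac{1-\gamma y}{1-\gamma\varphi_t\,y^2y_m}\in(0,1),\qquad\ell=\frac{\eta\,x^2}{(m-x)^2}.
$$
Let $x$ solve $\dot x=-\eta x-\ell(m-x)$ with $x_0=e^T$. It is positive and decreasing on $[0,T]$. Up to $\tau=\tau^A\wedge\tau^B$, take $\lambda^A=\ell$ and $\lambda^B=1-\eta$. Afterwards both intensities vanish.

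**Up to the first default.** Put $\xi_t=x_t$ for $t<\tau$. Put $\xi_\tau=m$ if A defaults and $\xi_\tau=0$ if B defaults. On $[0,\tau\wedge T]$, define $L,X,Q,Z$ from $\xi$ by (3.4), (3.5) and (3.8), with $H=H^B$. Set $dR=-dX/(2m)$, so that $-\frac12<\sigma^A<0<\sigma^B$.

The equation for $x$ gives
$$dL=L_-\big[(m/x-1)\,dM^A-dM^B\big].$$
These coefficients form a kernel, because $\dot x+\ell\,(m/x)(m-x)=0$. Its squared size is $\eta+(1-\eta)=1$. Adding $(\sigma^B\lambda^B,-\sigma^A\lambda^A)$ to $(\rho^A,\rho^B)$ gives a bounded kernel with both entries greater than $-1$.

Next,
$$
\dot x\,y'+\ell\,(y_m-y)=-\eta\,(y-y^2y_m).
$$
So (3.6) holds with $y^2y_m$ in place of $y^3$, and $Q$ is a martingale up to $\tau\wedge T$. The algebraic identity (3.9) still holds. Hence $Z$, $ZX$ and $ZR$ are local martingales up to that time.

**After the first default.** If B defaults, take $dR=dW$ and keep $X=Z=-g$. If A defaults at time $t$, then $Z_t/X_t$ equals
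$$
\Theta^A(t)=\varepsilon+(1-\varepsilon)e^{t-T},\qquad\varepsilon=\frac{cg}{(m+c)(m+g)} .
$$
Define $\vartheta_t>0$ by $\vartheta_t^2=\frac d{dt}\log\Theta^A(t)$, so that $\vartheta_t<1$. From then on, take
$$dR=\vartheta\,dt+dW,\qquad dX=-\vartheta X\,dR,\qquad Z=\Theta^AX .$$
Then $dZ=-\vartheta Z\,dW$, and $ZR$ remains a local martingale.

The resulting model is Markov, arbitrage-free and satisfies G(1). The wealth $X$ is admissible, and $Z$ is a square-integrable martingale with $Z_T=X_T$ and $Z_0=1+c-(c+g)p=2$. By Lemma 1.1,
$$Y_0\big(1_{\{\tau^B\le T\}}\big)=-z\,\mathbb P(\tau^B\le T).$$
Finally, $p=\mathbb E[Q_{\tau\wedge T}]$ gives
$$
0\le p-\mathbb P(\tau^B\le T)\le\mathbb P(\tau^A\le T)\le\frac{Te^{2T}}{(m-e^T)^2}.
$$
Letting $m\to\infty$ proves the two limits. The last assertion follows from Corollary 3.2. ∎

## Appendix

**Lemma A.1.** *Assume S(k). Let $X=v+\int\pi\,dR$ with $\int_0^T\pi^2K\,dt<\infty$ almost surely. If $\mathbb E[X_S^2]\le C$ for all stopping times $S\le T$, then*
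$$\mathbb E\int_0^T\pi_t^2K_t\,dt\le(2+4k^2T)\,C .$$

*Proof.* The drift of $X^2$ is $2X\pi\mu+\pi^2K\ge\frac12\pi^2K-2k^2X^2$. Stop when $\int\pi^2K\,dt$ reaches $m$, take expectations, and let $m\to\infty$. ∎

**Lemma A.2.** *Let $U$ be a square-integrable martingale with $U_0=1$ and $dU=U_-(\rho\,dW+\sum_{i\le n}\rho^i\,dM^i)$. If $\sum_i\lambda^i(1+\rho^i)^-\le q$ for a constant $q$, then*
$$\mathbb E[U_T^-]\le F_n(qT).$$
*Equality holds if, as long as some firm survives, the numbers $\lambda^i(1+\rho^i)$ are nonpositive and have sum $-q$.*

*Proof.* Put $f_j(t)=1+2F_j(q(T-t))$. Then $f_0=1$ and $f_j(T)=1$. For $j\ge1$ we have $f_j\ge f_{j-1}$ and $\dot f_j=-q(f_j+f_{j-1})$.

Let $V_t=|U_t|f_j(t)$ when $j$ firms survive. For $j=0$ its drift is zero. For $j\ge1$ its drift is $|U_{t-}|$ times
$$
\dot f_j+\sum_i\lambda^i\big(|1+\rho^i|f_{j-1}-(1+\rho^i)f_j\big)\le(f_j+f_{j-1})\Big(\sum_i\lambda^i(1+\rho^i)^--q\Big)\le0 .
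$$
Since $V$ is dominated by a multiple of $\sup_t|U_t|$, it is a supermartingale. Therefore
$$1+2\,\mathbb E[U_T^-]=\mathbb E|U_T|\le f_n(0)=1+2F_n(qT).$$
Under the last hypothesis the drift vanishes, and equality holds. ∎

## References

[1] T. Arai, An extension of mean-variance hedging to the discontinuous case, *Finance and Stochastics* 9 (2005).

[2] T. Björk and I. Slinko, Towards a general theory of good-deal bounds, *Review of Finance* 10 (2006).

[3] A. Černý, Semimartingale theory of monotone mean–variance portfolio allocation, *Mathematical Finance* 30 (2020).

[4] A. Černý and J. Kallsen, On the structure of general mean-variance hedging strategies, *Annals of Probability* 35 (2007).

[5] A. Černý, J. Ruf and M. Schweizer, Dynamically optimal portfolios for monotone mean–variance preferences, arXiv:2503.08272.

[6] J. H. Cochrane and J. Saá-Requejo, Beyond arbitrage: good-deal asset price bounds in incomplete markets, *Journal of Political Economy* 108 (2000).

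[7] F. Delbaen and W. Schachermayer, The variance-optimal martingale measure for continuous processes, *Bernoulli* 2 (1996).

[8] S. S. Dragomir, Buzano's inequality holds for any projection, *Bulletin of the Australian Mathematical Society* 93 (2016).

[9] P. H. Dybvig and J. E. Ingersoll, Mean-variance theory in complete markets, *Journal of Business* 55 (1982).

[10] S. Goutte and A. Ngoupeyou, Optimization problem and mean variance hedging on defaultable claims, arXiv preprint, September 2012.

[11] L. P. Hansen and R. Jagannathan, Implications of security market data for models of dynamic economies, *Journal of Political Economy* 99 (1991).

[12] M. Jeanblanc, S. Klöppel and Y. Miyahara, Minimal $f^q$-martingale measures for exponential Lévy processes, *Annals of Applied Probability* 17 (2007).

[13] I. Kharroubi and T. Lim, Progressive enlargement of filtrations and backward stochastic differential equations with jumps, *Journal of Theoretical Probability* 27 (2014).

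[14] Y. Li, Z. Liang and S. Pang, Monotone mean-variance portfolio selection in semimartingale markets: martingale method, arXiv:2403.06190.

[15] M. Schweizer, Approximation pricing and the variance-optimal martingale measure, *Annals of Probability* 24 (1996).
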